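\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\PX}{\PP_X}
\newcommand{\PXY}{\PP_{XY}}
\newcommand{\hPX}{\hat{\PP}_X}
\newcommand{\hPXY}{\hat{\PP}_{XY}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1.}}

\title{Consistency of Partition Trees:\\ Exact Split Budgets for Conditional Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

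\begin{abstract}
We determine how many splits a Partition Tree can make and remain consistent. Angelim and Leite proved $L^1$-consistency of this conditional density estimator for trees with shrinking cells and $o(\sqrt{N/\log N})$ splits. We replace their budget by necessary and sufficient ones. Suppose that there are $d$ continuous covariates and that the outcome has a continuous component. The normalized estimator is consistent for all shrinking trees and all distributions exactly when the budget is $o(N)$ for $d\le1$, $o(N/\log\log N)$ for $d=2,3$, and $o(N/\log N)$ for $d\ge4$. If the covariates have a density, the answer is $o(N/\log\log N)$ for every $d\ge2$. Without normalization, it is $o(N/\log N)$ for every $d\ge2$. The positive results follow from a theorem on general product partitions, which also shows that a logarithmic minimum leaf population restores the budget $o(N)$ in every dimension.
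\end{abstract}

\section{Introduction}

Histograms whose cells are chosen from the data have a well-developed consistency theory. Chen and Zhao~\cite{chen1987} and Zhao, Krishnaiah and Chen~\cite{zhao1990} treated rectangular cells. Lugosi and Nobel~\cite{lugosi1996} allowed arbitrary cells under three conditions: their number is sublinear in the sample size $N$, the partitions have subexponential combinatorial complexity, and the cells shrink.

Less is known for conditional densities. Gy\"orfi and Kohler~\cite{gyorfi2007} studied a ratio of counts on fixed partitions, and Sart~\cite{sart2016} obtained Hellinger bounds for it, together with procedures for selecting a partition. Tree methods such as CADET~\cite{cousins2019} and CDTree~\cite{yang2024} fit an outcome model in each covariate leaf. The Partition Tree of Angelim and Leite~\cite{angelim2026} instead splits covariates and outcomes in any order, and has since been used as a base learner for boosting~\cite{flow2026}. Their consistency theorem covers arbitrary data-dependent choices of the partition, and is the closest earlier result we know. It adds to the Lugosi--Nobel conditions a restriction that limits a tree to $o(\sqrt{N/\log N})$ splits.

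In this paper, we find the exact form of that restriction for trees (Theorem~\ref{thm:budget}). The square root can always be removed. With two or more continuous covariates, however, the Lugosi--Nobel conditions alone do not suffice. The reason is that disjoint leaves may have overlapping covariate projections, so a tree can exploit many nearly empty covariate boxes at once. The unnormalized estimator pays for the total mass of these boxes, whereas the normalized estimator pays only for the mass of their union. As a result, the two have different budgets, and the budget of the normalized estimator changes between dimensions three and four.

The positive results hold beyond trees (Theorem~\ref{thm:main}), and need neither populated leaves nor, for the normalized estimator, a fixed VC class of projections. Their geometric inputs are the $\varepsilon$-nets of Aronov, Ezra and Sharir~\cite{aes2010} and a covering estimate of Solyanik~\cite{solyanik1993}. The counterexamples for the normalized estimator adapt constructions of Pach and Tardos~\cite{pach2013}. Unions of geometric ranges were related to those constructions by Csik\'os, Mustafa and Kupavskii~\cite{csikos2019}.

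\section{Methodology}

\subsection{Setting}

Let $\X=\R^d\times\Sigma_X$ and $\Y=\R^q\times\Sigma_Y$, where $d,q\ge0$ are fixed and $\Sigma_X,\Sigma_Y$ are finite products of finite alphabets. Put $\Z=\X\times\Y$. The reference measure $\mu_Y$ is Lebesgue measure times counting measure. The observations $(X_i,Y_i)$, $i\le N$, are independent with law $\PXY\ll\nu:=\PX\otimes\mu_Y$, and the target is $f=d\PXY/d\nu$. We write $\|\cdot\|$ for the $L^1(\nu)$ norm and $\hPXY,\hPX$ for the empirical measures.

A \emph{box} in $\X$ is a product of $d$ intervals and a subset of $\Sigma_X$. We say that $X$ \emph{has a density} if $\PX$ is absolutely continuous with respect to Lebesgue measure times counting measure.

A partitioning rule $\pi_N$ returns a finite partition of a working domain $\bar\Z_N=\X\times\bar\Y_N$ into Borel cells $A=A_X\times A_Y$. The set $\bar\Y_N$ may depend on the data and has finite $\mu_Y$-measure. Let $\A_N$ be the family of all possible outputs of $\pi_N$. As usual, rules and suprema over classes of sets are assumed measurable.

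\subsection{The Estimator and Its Normalization}

Let $n_{XY}(A)=N\hPXY(A)$ and $n_X(A)=N\hPX(A_X)$. On a cell $A\in\pi$, the cell average and the estimator of~\cite{angelim2026} are
\[
f_\pi=\frac{\PXY(A)}{\PX(A_X)\,\mu_Y(A_Y)},
\qquad
\hat f_\pi=\frac{n_{XY}(A)}{n_X(A)\,\mu_Y(A_Y)}.
\]
The normalized estimator is
\[
\bar f_\pi(x,y)=\frac{\hat f_\pi(x,y)}{\int\hat f_\pi(x,y')\,\mu_Y(dy')}.
\]
Each function is zero outside the working domain and wherever its denominator vanishes. A leaf is \emph{admissible} if $n_X(A)>0$ and $\mu_Y(A_Y)>0$.

\subsection{Tree Construction}

A \emph{tree scheme with budget $k_N$} starts from a root $\X\times\bar\Y_N$, where $\bar\Y_N$ is a bounded box of $\R^q$ times $\Sigma_Y$. It then makes at most $k_N$ splits. Each split divides one leaf by a threshold on a continuous coordinate of $\Z$ or by a subset test on a categorical one. The root and the splits may depend on the data in any way.

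\section{Consistency}\label{sec:consistency}

Let $m(\A_N)$ be the largest number of cells in a member of $\A_N$, and $m_X(\A_N)$ the largest number of distinct projections $A_X$. Let $\Delta_n^*(\A_N)$ be the largest number of distinct collections $\{A\cap D:A\in\pi\}\setminus\{\emptyset\}$, $\pi\in\A_N$, over sets $D\subset\Z$ of at most $n$ points. Write $\mathcal C_X$ for the class of all projections that occur for some $N$.

Fix continuous strictly monotone maps $\psi_r:\R\to(0,1)$. Diameters refer to the metric that adds $|\psi_r(z_r)-\psi_r(z_r')|$ over the continuous coordinates and the Hamming distance over the categorical ones. The Lugosi--Nobel conditions, in the form used in~\cite{angelim2026}, are:
\begin{enumerate}
\item $m(\A_N)=o(N)$.
\item $\log\Delta_N^*(\A_N)=o(N)$.
\item For some sequence $\gamma_N\to0$, the total $\PXY$-mass of $\Z\setminus\bar\Z_N$ and of the cells with diameter above $\gamma_N$ tends to zero almost surely.
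\end{enumerate}
Theorem~3.1 of~\cite{angelim2026} gives $\|\hat f_{\pi_N}-f\|\to0$ almost surely under these conditions and three more: $\mathcal C_X$ has finite VC dimension, the leaves are admissible, and $m_X(\A_N)=o(\sqrt{N/\log N})$.

Our theorem uses one further class, that of the unions of projections from a single partition:
\[
\U_N:=\Big\{\bigcup_{A\in\sigma}A_X:\ \sigma\subseteq\pi\in\A_N\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume conditions 1 and 2.
\begin{enumerate}
\item[(a)] We have $\|\hat f_{\pi_N}-f_{\pi_N}\|\to0$ almost surely in each of the following cases.
\begin{enumerate}
\item[(i)] $\mathcal C_X$ has finite VC dimension and, for some $c>0$,
\[
\big|\{A_X:\ A\in\pi_N,\ n_X(A)<c\log N\}\big|=o(N/\log N)\quad\text{almost surely.}
\]
\item[(ii)] The projections are boxes and $d\le1$.
\item[(iii)] The outcome is categorical, that is, $q=0$.
\end{enumerate}
\item[(b)] We have $\limsup\|\bar f_{\pi_N}-f\|\le2\limsup\|f_{\pi_N}-f\|$ almost surely in cases (i)--(iii) and in each of the following cases.
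\begin{enumerate}
\item[(iv)] The VC dimension of $\U_N$ is $o(N)$.
\item[(v)] The projections are boxes, $m_X(\A_N)=o(N/\log\log N)$, and either $d\le3$ or $X$ has a density.
\end{enumerate}
\item[(c)] Under condition 3, $\|f_{\pi_N}-f\|\to0$ almost surely. Hence $\|\hat f_{\pi_N}-f\|\to0$ almost surely in cases (i)--(iii), and $\|\bar f_{\pi_N}-f\|\to0$ almost surely in cases (i)--(v).
\end{enumerate}
\end{theorem}

\begin{proof}The proof is given in App.~\ref{app:main}.\end{proof}

For a VC class, case (i) holds whenever $m_X(\A_N)=o(N/\log N)$, so it contains the theorem of~\cite{angelim2026}. It also holds, with no further bound on $m_X$, if every leaf has $n_X(A)\ge c\log N$. Case (iv) allows projections of unbounded complexity. For example, $k$ splits that may use covariate half-spaces induce $\exp(O(k\log n))$ partitions and unions on $n$ points. Such trees therefore satisfy conditions 1, 2 and (iv) when $k_N=o(N/\log N)$.

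\section{Split Budgets}

We now specialize to tree schemes. Conditions 1 and 2 hold for every budget $k_N=o(N)$ (Lemma~\ref{lem:trees}). For a categorical outcome, case (iii) shows that such a budget suffices. For all other outcomes, the critical budgets are those in Table~\ref{tab:budget}.

\begin{table}[h]
\centering
\caption{The critical budget $k_N^*$, where $d$ is the number of continuous covariates.}\label{tab:budget}
\medskip
\begin{tabular}{llccc}
\toprule
Estimator & Class of distributions & $d\le1$ & $d=2,3$ & $d\ge4$\\
\midrule
$\bar f_{\pi_N}$ & all & $N$ & $N/\log\log N$ & $N/\log N$\\
$\bar f_{\pi_N}$ & $X$ has a density & $N$ & $N/\log\log N$ & $N/\log\log N$\\
$\hat f_{\pi_N}$ & either class & $N$ & $N/\log N$ & $N/\log N$\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:budget}
Let $q\ge1$ and $k_N\to\infty$. Fix an estimator, a class of distributions and a dimension $d$, and let $k_N^*$ be the corresponding entry of Table~\ref{tab:budget}.
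\begin{enumerate}
\item[(a)] Suppose that $k_N/k_N^*\to0$. For every distribution in the class and every tree scheme with budget $k_N$ that satisfies condition 3, the $L^1(\nu)$ error tends to zero almost surely.
\item[(b)] Suppose that $k_N/k_N^*\not\to0$. There are a distribution in the class and a tree scheme with budget $k_N$ and admissible leaves that satisfies condition 3, for which the error does not tend to zero in probability. The outcome can be taken uniform and independent of $X$. If $d\ge2$, the scheme also satisfies conditions 1 and 2.
\end{enumerate}
\end{theorem}

\begin{proof}The proof is given in App.~\ref{app:budget}.\end{proof}

Part (a) applies in particular to the exploration-augmented algorithm of~\cite{angelim2026}, whose initial grid guarantees condition 3 for every distribution. In part (b), the tree places a few observations in separate thin outcome slabs. Inside each slab, it surrounds the observation by a large covariate box containing no other sample point. That leaf then assigns mass one to the slab at every $x$ in the box.

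The argument behind Theorem~\ref{thm:main} also gives a finite-sample bound. For comparison, the proof in~\cite{angelim2026} bounds the error due to the covariate counts by a multiple of $k\sqrt{\log N/N}$.

\begin{proposition}\label{prop:rate}
Suppose that $f(x,y)\le\kappa h(y)$ for a probability density $h$ on $\Y$. For $N\ge3$, every tree scheme with budget $k\ge1$ satisfies
\[
\E\|\hat f_{\pi_N}-f_{\pi_N}\|\le K\Big(\kappa\sqrt{\frac kN}+\frac{k\log N}{N}\Big),
\]
where $K$ depends only on $d$, $q$ and the alphabets.
\end{proposition}

\begin{proof}The proof is given in App.~\ref{app:rate}.\end{proof}

\section{Conclusion}

We identified the split budgets under which shrinking cells guarantee consistency of a Partition Tree. They lie within a logarithmic factor of $N$, and they depend on the number of continuous covariates and on whether the estimator is normalized. Normalization strictly enlarges the budget in dimensions two and three, and in every dimension $d\ge2$ when the covariates have a density.

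\subsection*{Limitations and further work}

Theorem~\ref{thm:budget} concerns all split rules at once. Its counterexamples use specially designed trees, and do not show that the greedy log-loss rule fails at the same budgets. We also do not prove condition 3 for the purely greedy rule. The singular distribution used for $d\ge4$ depends on the sequence $(k_N)$. Growing dimension and bagged ensembles are not treated.

\appendix

\section{Properties of the Estimator}

\subsection{Uniform deviations}

We use the following result, with the complement of the working domain counted as one extra cell. This does not change $\Delta_N^*$.

\begin{lemma}[Lugosi and Nobel~\cite{lugosi1996}]\label{lem:ln}
Let $\hat Q$ be the empirical measure of the first $N$ terms of an i.i.d.\ sequence with law $Q$ on $\Z$. Under conditions 1 and 2, $\sup_{\pi\in\A_N}\sum_{A\in\pi}|\hat Q(A)-Q(A)|\to0$ almost surely.
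\end{lemma}

Fix a probability measure $\lambda$ on $\Y$ with $\mu_Y$-density $h$, and define
\begin{gather*}
\delta_N=\sup_{\pi\in\A_N}\sum_{A\in\pi}|\hPXY(A)-\PXY(A)|,\qquad
\delta_N'=\sup_{\pi\in\A_N}\sum_{A\in\pi}\lambda(A_Y)\,|\hPX(A_X)-\PX(A_X)|,\\
\zeta_N=\delta_N+\inf_{M>0}\big\{\|(f-Mh)_+\|+M\delta_N'\big\}.
\end{gather*}

\begin{lemma}\label{lem:zeta}
Under conditions 1 and 2, $\delta_N,\delta_N'\to0$ almost surely. If $h>0$, then $\zeta_N\to0$ almost surely.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ln} gives $\delta_N\to0$. Draw $Y_1',Y_2',\dots$ from $\lambda$, independently of each other and of the data, and let $\E'$ integrate over these variables. Let $\hat Q$ be the empirical measure of the pairs $(X_i,Y_i')$, whose law is $Q=\PX\otimes\lambda$. Since $\E'\hat Q(A)=\hPX(A_X)\lambda(A_Y)$,
\begin{equation}\label{eq:ghost}
\delta_N'\le\E'\sup_{\pi\in\A_N}\sum_{A\in\pi}|\hat Q(A)-Q(A)|.
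\end{equation}
The supremum is at most $2$ and tends to zero almost surely by Lemma~\ref{lem:ln}. Fubini's theorem and dominated convergence give $\delta_N'\to0$ almost surely. Finally, if $h>0$, then $\|(f-Mh)_+\|\to0$ as $M\to\infty$.
\end{proof}

\subsection{From empirical to population error}

The next inequality needs only a one-sided comparison of $\PX$ with $\hPX$, and only up to a constant factor. Put $a_A=n_{XY}(A)/n_X(A)\in[0,1]$, with $0/0=0$.

\begin{lemma}\label{lem:basic}
For every sample, every $\pi\in\A_N$, every Borel set $B\subseteq\X$ and every $C\ge1$,
\[
\int_{B^c\times\Y}|\hat f_\pi-f_\pi|\,d\nu\le(C+1)\zeta_N+\sum_{A\in\pi}a_Ae_A,
\qquad e_A:=\big(\PX(A_X\setminus B)-C\,\hPX(A_X)\big)_+.
\]
\end{lemma}

\begin{proof}
Null cells do not contribute to the integral, so we sum over cells with $\nu(A)>0$. Fix $M$, and put $g=\min(f,Mh)$ and $\beta=\|f-g\|$. Let
\[
b_A=\frac1{\PX(A_X)}\int_Ag\,d\nu\le M\lambda(A_Y).
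\]
On $A$, we have $\hat f_\pi=a_A/\mu_Y(A_Y)$, and the cell average of $g$ is $g_\pi=b_A/\mu_Y(A_Y)$. Since $a_A\hPX(A_X)=\hPXY(A)$, inserting $\PXY(A)$ and $b_A\PX(A_X)$ gives
\[
\sum_A|a_A-b_A|\,\hPX(A_X)=\sum_A|\hPXY(A)-b_A\hPX(A_X)|\le\delta_N+\beta+M\delta_N'.
\]
Also $e_A\le|\PX(A_X)-\hPX(A_X)|$, so $\sum_Ab_Ae_A\le M\delta_N'$. Using $\PX(A_X\setminus B)\le C\hPX(A_X)+e_A$, we obtain
\begin{align*}
\int_{B^c\times\Y}|\hat f_\pi-g_\pi|\,d\nu
&=\sum_A|a_A-b_A|\,\PX(A_X\setminus B)\\
&\le C(\delta_N+\beta+M\delta_N')+\sum_Aa_Ae_A+M\delta_N'.
\end{align*}
Add $\|g_\pi-f_\pi\|\le\beta$ and take the infimum over $M$.
\end{proof}

\subsection{Normalization}

\begin{lemma}\label{lem:norm}
For every sample and every $\pi\in\A_N$, we have $\|\bar f_\pi-f\|\le2\|\hat f_\pi-f\|$ and
\[
\|\bar f_\pi-f\|\le2\|f_\pi-f\|+6\zeta_N+4\omega_N,
\qquad \omega_N:=\sup_{B\in\U_N}\big(\PX(B)-\hPX(B)\big).
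\]
\end{lemma}

\begin{proof}
For $\PX$-almost every $x$, the function $f(x,\cdot)$ integrates to one. Put $\xi(x)=\int|\hat f_\pi-f|\,d\mu_Y$. Normalization moves $\hat f_\pi(x,\cdot)$ by at most $|1-\int\hat f_\pi\,d\mu_Y|\le\xi(x)$ in $L^1(\mu_Y)$. Hence
\begin{equation}\label{eq:slice}
\int|\bar f_\pi-f|\,d\mu_Y\le2\min\{1,\xi(x)\},
\end{equation}
which proves the first claim.

Among the finitely many unions of projections of $\pi$, including the empty union, choose $B$ to maximize $\Phi(B)=\PX(B)-2\hPX(B)$. For $A\in\pi$, maximality gives
\[
\Phi(A_X\setminus B)=\Phi(B\cup A_X)-\Phi(B)\le0.
\]
Thus every $e_A$ in Lemma~\ref{lem:basic} vanishes for $C=2$. Moreover, $\Phi(B)\ge0$ gives $\PX(B)\le2(\PX(B)-\hPX(B))\le2\omega_N$. Integrating~\eqref{eq:slice} separately over $B$ and $B^c$ yields
\[
\|\bar f_\pi-f\|\le2\PX(B)+2\big(3\zeta_N+\|f_\pi-f\|\big).\qedhere
\]
\end{proof}

\section{Complexity of Trees and Unions of Boxes}

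This appendix collects the auxiliary counting bounds.

\subsection{Trees}

\begin{lemma}\label{lem:trees}
There is a constant $c_0\ge1$, depending only on $d$, $q$ and the alphabets, such that a tree scheme with budget $k$ satisfies
\[
\Delta_n^*(\A_N)\le(n+1)^{2q}\,\frac4{\eta^2}\Big(\frac{56c_0}{\eta^2}\Big)^ke^{\eta n}
\qquad(0<\eta\le1).
\]
In particular, conditions 1 and 2 hold if $k_N=o(N)$.
\end{lemma}

\begin{proof}
Let $D$ have $n\ge1$ points. For each $j\le n/2$, at most $c_0$ distinct splits of $D$ have a smaller part of size $j$. Indeed, a threshold must cut off the $j$ lowest or the $j$ highest points in its coordinate, and there are boundedly many categorical tests.

Put $a=4/\eta^2$ and $t=\eta^2/(56c_0)$. Let $F(D)$ be the sum of $t^{b-1}$ over the partitions of $D$ induced by trees, where $b$ is the number of blocks. We show by induction that $F(D)\le ae^{\eta n}/n^2$. Decomposing at the first split that divides $D$ gives
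\[
F(D)\le1+tc_0\sum_{1\le j\le n/2}\frac{a^2e^{\eta n}}{j^2(n-j)^2}
\le1+7tc_0a\cdot\frac{ae^{\eta n}}{n^2}\le\frac{ae^{\eta n}}{n^2}.
\]
The last step uses $7tc_0a=1/2$ and $e^{\eta n}\ge\eta^2n^2/2$. Hence at most $at^{-k}e^{\eta n}$ of these partitions have $k+1$ or fewer blocks. The root selects one of at most $(n+1)^{2q}$ subsets of a given $n$-point set, which proves the bound.

If $k_N=o(N)$, then $m(\A_N)\le k_N+1=o(N)$, and $\limsup N^{-1}\log\Delta_N^*(\A_N)\le\eta$ for every $\eta$.
\end{proof}

\subsection{Unions of boxes}

\begin{lemma}\label{lem:unions}
We have $\omega_N\to0$ almost surely in case (iv) of Theorem~\ref{thm:main}, and in case (v).
\end{lemma}

\begin{proof}
\step{Case (iv)}
Let $S_N$ be the $N$th shatter coefficient of $\U_N$. Sauer's lemma gives $\log S_N=o(N)$. The Vapnik--Chervonenkis inequality $\PP(\omega_N>\varepsilon)\le8S_Ne^{-N\varepsilon^2/32}$ \cite[Ch.~12]{dgl1996} and the Borel--Cantelli lemma give the claim.

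\step{Case (v), $d\le3$}
Put $k=m_X(\A_N)$. By~\cite{aes2010}, for every finite $S\subset\R^3$ and $\varepsilon\le1/16$, some $T\subseteq S$ with $|T|=O(\varepsilon^{-1}\log\log\varepsilon^{-1})$ meets every axis-parallel box that contains at least $\varepsilon|S|$ points of $S$.

Suppose that $S$ is shattered by unions of at most $k$ boxes, and take $\varepsilon=1/(16k)$. Then $S\setminus T$ is covered by at most $k$ boxes that avoid $T$, so $|S|-|T|\le|S|/16$. Hence $|S|=O(k\log\log(16k))=o(N)$. Treating each category separately multiplies this bound by at most $|\Sigma_X|$. Thus case (iv) applies.

\step{Case (v), $X$ has a density}
Assume $d\ge1$, and again put $k=m_X(\A_N)$. A smooth increasing change of each coordinate maps $\R^d$ onto $(0,1)^d$, preserving boxes and absolute continuity. Write $|\cdot|$ for volume. We use Solyanik's estimate (\cite{solyanik1993}; see \cite[Thm.~1]{hagelstein}): for every measurable $E$, the union of the open boxes $U$ with $|U\cap E|>\alpha|U|$ has volume at most $\Lambda_d(\alpha)|E|$, where $\Lambda_d(\alpha)\to1$ as $\alpha\uparrow1$.

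Fix a power of two $\eta\le1/4$. Let $\theta=2^{-L}$ be the largest power of two not exceeding $(\eta/2)^d\eta/k$. A \emph{tile} is a product of open dyadic subintervals of $(0,1)$ with volume $\theta$. There are at most $(L+1)^d/\theta$ tiles. Let $\mathcal G_N$ consist of the unions of at most $s=1/(\eta\theta)$ tiles. Then
\[
\log|\mathcal G_N|\le s\log\big(e(L+1)^d\big)=O_\eta(k\log\log N)=o(N).
\]

Let $B$ be a union of at most $k$ boxes. Following the selection idea of~\cite{cordoba1975}, choose tiles contained in $B$ one at a time, each adding new volume at least $\eta\theta$, until this is impossible. Their union $B'\subseteq B$ belongs to $\mathcal G_N$, and it covers more than a fraction $1-\eta$ of every tile contained in $B$.

Let $U$ be one of the boxes forming $B$, with sides $\ell_j$ and volume at least $\eta/k$. Choose dyadic lengths in $(\eta\ell_j/2,\eta\ell_j]$. Their product is at least $\theta$, so repeated halving of one of them gives a tile shape with sides at most $\eta\ell_j$. The tiles of this shape inside $U$ are disjoint and cover volume at least $(1-2\eta)^d|U|$. Therefore $|U\cap B'|>\alpha|U|$ with $\alpha=(1-2\eta)^{d+1}$. The remaining boxes have total volume at most $\eta$. Solyanik's estimate now gives
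\[
|B\setminus B'|\le\eta+\Lambda_d(\alpha)-1.
\]

Fix a category $v\in\Sigma_X$, and let $P_v,\hat P_v$ be the restrictions of $\PX,\hPX$ to it. Then
\[
P_v(B)-\hat P_v(B)\le P_v(B\setminus B')+\max_{G\in\mathcal G_N}\big(P_v(G)-\hat P_v(G)\big).
\]
The maximum tends to zero almost surely, by Hoeffding's inequality, a union bound and the Borel--Cantelli lemma. By absolute continuity, the first term tends to zero as $\eta\to0$, uniformly in $B$ and $N$. Summing over $v$ completes the proof.
\end{proof}

\section{Consistency Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Choose $h>0$, so that $\zeta_N\to0$ almost surely. For part (a), we apply Lemma~\ref{lem:basic} with $B=\emptyset$ and bound $\sum_Aa_Ae_A$.

\step{Case (i)}
Let $V$ be the VC dimension of $\mathcal C_X$. The relative deviation inequality~\cite{anthony1993}, combined with Sauer's lemma, states that
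\[
\PP\Big(\PX(U)-\hPX(U)>\sqrt{\tau\PX(U)}\ \text{ for some }U\in\mathcal C_X\Big)\le4(2N+1)^Ve^{-N\tau/4}.
\]
Take $\tau=\tau_N=8(V+1)\log N/N$ and use $\sqrt{\tau p}\le(\tau+p)/2$. For $N\ge3$, with probability at least $1-4N^{-2}$,
\begin{equation}\label{eq:relative}
\PX(U)\le2\hPX(U)+\tau_N\qquad\text{for all }U\in\mathcal C_X.
\end{equation}
Almost surely, this holds for all large $N$. Put $C=2+8(V+1)/c$. Then $e_A=0$ when $n_X(A)\ge c\log N$, and $e_A\le\tau_N$ otherwise. The cells with a given projection are disjoint, so their values $a_A$ sum to at most one. Hence $\sum_Aa_Ae_A\le\tau_N\cdot o(N/\log N)\to0$.

\step{Case (ii)}
Let $R_i$ be the supremum of $\PX(U)/\hPX(U)$ over the boxes $U$ containing $X_i$. Then
\begin{equation}\label{eq:maximal}
\sum_Aa_Ae_A=\sum_{A:\,n_X(A)>0}\hPXY(A)\Big(\frac{\PX(A_X)}{\hPX(A_X)}-C\Big)_+
\le\frac1N\sum_i(R_i-C)_+\le\frac1{CN}\sum_iR_i^2.
\end{equation}
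We show that $N^{-1}\sum_iR_i^2$ is almost surely bounded for large $N$ by a constant. There are finitely many sets $S\subseteq\Sigma_X$, so it suffices to treat the boxes with a fixed categorical part $S$. Write $R_{i,S}$ for the corresponding supremum, which is zero if there is no such box.

Let $T_i$ be the arctangent of the continuous coordinate of $X_i$ if its category lies in $S$, and let $T_i=2$ otherwise. When $d=0$, take the continuous coordinate to be zero. On an enlarged probability space, $T_i=F^{-1}(V_i)$, where $F$ is the distribution function of $T_i$ and the $V_i$ are independent and uniform on $(0,1)$. Each box $U$ with categorical part $S$ corresponds to an interval of length $\PX(U)$ that contains $V_i$ exactly when $X_i\in U$.

Let $s_0,\dots,s_N$ be the spacings of the $V_i$, and put $u_j=N(s_{j-1}+s_j)$. If the interval contains precisely the order statistics with ranks $l,\dots,m$, then
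\[
\frac{\PX(U)}{\hPX(U)}\le\frac{u_l+\dots+u_m}{m-l+1}.
\]
Thus $R_{i,S}$ is at most the uncentered maximal function of $(u_j)$ at the rank of $V_i$. This maximal operator is bounded on $\ell^2$~\cite{hardy1930}. For an absolute constant $K$, it follows that
\[
\frac1N\sum_iR_{i,S}^2\le\frac KN\sum_ju_j^2\le4KN\sum_js_j^2.
\]
The spacings have the law of $(E_j/\sum_lE_l)_j$, with $E_0,\dots,E_N$ independent standard exponentials. By Markov's inequality for fourth moments, the events $\sum E_j^2>3(N+1)$ and $\sum E_j<(N+1)/2$ have probability $O(N^{-2})$. Hence $N\sum s_j^2\le12$ for all large $N$, almost surely.

Lemma~\ref{lem:basic} and~\eqref{eq:maximal} now give $\limsup\|\hat f_{\pi_N}-f_{\pi_N}\|=O(1/C)$. Let $C\to\infty$.

\step{Case (iii)}
Take $\lambda$ uniform on the finite set $\Y$ and $C=1$. Every nonempty cell has $\lambda(A_Y)\ge1/|\Y|$, so $\sum_Aa_Ae_A\le|\Y|\delta_N'\to0$.

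\step{Part (b)}
In cases (i)--(iii), combine part (a) with the first inequality of Lemma~\ref{lem:norm}. In cases (iv) and (v), combine its second inequality with Lemma~\ref{lem:unions}.

\step{Part (c)}
This is the approximation step of~\cite{lugosi1996,angelim2026}, which we include for completeness. Choose a continuous $g\ge0$ with compact support and $\|f-g\|<\varepsilon$. Averaging over cells is an $L^1$ contraction, so $\|f_{\pi_N}-f\|\le2\varepsilon+\|g_{\pi_N}-g\|$.

Let $H_N$ be the union of $\Z\setminus\bar\Z_N$ and the cells with diameter above $\gamma_N$. Then
\[
\int_{H_N}|g_{\pi_N}-g|\,d\nu\le2\int_{H_N}g\,d\nu\le2\PXY(H_N)+2\varepsilon.
\]
Each $\psi_r$ is a homeomorphism onto an open interval. For large $N$, the other cells that meet the support of $g$ therefore lie in a fixed compact set, and the oscillation of $g$ on them tends to zero uniformly. Compact sets have finite $\nu$-measure, so these cells contribute $o(1)$. Hence $\limsup\|f_{\pi_N}-f\|\le4\varepsilon$ almost surely, for every $\varepsilon>0$.\qed

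\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

The unions of leaves of a tree with budget $k$ pick out at most $2^{k+1}\Delta_n^*(\A_N)$ subsets of an $n$-point set. Apply Lemma~\ref{lem:trees} with $\eta=1/2$. Since $e^{1/2}<2$, this class has VC dimension $O(k)$.

For a class of VC dimension $v$, the expected uniform deviation of an empirical measure is $O(\sqrt{v/N})$ \cite[Chs.~3--4]{dl2001}. A sum of absolute deviations over the leaves is at most twice the largest deviation over unions of leaves. Together with~\eqref{eq:ghost}, this shows that $\E\delta_N$ and $\E\delta_N'$ are $O(\sqrt{k/N})$.

Use the given $h$ in the definition of $\zeta_N$. Then $\zeta_N\le\delta_N+\kappa\delta_N'$, and $\kappa\ge1$ because $f$ is a conditional density. Apply Lemma~\ref{lem:basic} with $B=\emptyset$ and $C=2$. The sum $\sum_Aa_Ae_A$ is always at most $k+1$. Since boxes form a VC class, \eqref{eq:relative} shows that it is at most $(k+1)\tau_N$ with probability at least $1-4N^{-2}$. Take expectations.\qed

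\section{Sharpness of the Budgets}

In all the examples, $Y$ is uniform on $[0,1]^q\times\Sigma_Y$ and independent of $X$, and this set is the working outcome domain. We write $y^1$ for the first continuous outcome coordinate. The categorical part of $X$ is uniform and independent of the continuous part, whose coordinates have no atoms. Continuous covariates not mentioned in a construction are independent and uniform on $(0,1)$.

Boxes restrict only the coordinates mentioned, and their sides have the form $(a,b]$. We ignore the null events that two observations share a continuous coordinate or that an observation lies on the face of a fixed box.

\subsection{A base tree with shrinking cells}

Let $t=t_N$ be the largest positive integer with $t\le\log\log N$ and $|\Sigma_X||\Sigma_Y|2^{dt}t^q\le k_N/2$. Then $t_N\to\infty$. The \emph{base tree} is grown in three stages.
\begin{enumerate}
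\item Separate the covariate categories.
\item Make $t$ rounds of median splits, as in~\cite[Ch.~20]{dgl1996}. In each round, take the continuous covariates in turn, and split every cell so that its sample covariates are divided as evenly as possible. Call the resulting partition $\mathcal P_N$ of $\X$.
\item Separate the outcome categories, and cut each continuous outcome range into $t$ equal parts.
\end{enumerate}
If $t$ is undefined or some covariate category has fewer than $2^{dt}$ observations, all our schemes return the root. Almost surely, this happens only finitely often. The base tree has admissible leaves, and their number is at most $k_N/2$ and polylogarithmic in $N$. Lemmas~\ref{lem:ln} and~\ref{lem:trees} give
\begin{equation}\label{eq:base}
\sum_{U\in\mathcal P_N}|\hPX(U)-\PX(U)|\to0\quad\text{almost surely.}
\end{equation}

A median split leaves at most $2/3$ of the points in each child. The side lengths of the two children, measured through $\psi_r$, add up to that of the parent. Each round therefore multiplies the empirical mean side length in each coordinate by at most $2/3$, so
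\[
\sum_{U\in\mathcal P_N}\hPX(U)\diam(U)\le d(2/3)^t.
\]
By Markov's inequality and~\eqref{eq:base}, the members of $\mathcal P_N$ with diameter above $(2/3)^{t/2}$ have vanishing $\PX$-mass. The outcome mesh also tends to zero. Thus the base tree and all its refinements satisfy condition 3.

\subsection{Leaves that contain one observation}

Put $\epsilon_N=(\log\log N)^{-1/2}$. Say that a box \emph{isolates} $i$ if it contains $X_i$ and no other sample covariate.

\begin{lemma}\label{lem:plant}
Let $r_N=o(N)$ and $(2d+1)r_N\le k_N/2$. Suppose that we select from the sample a set $I$ of at most $r_N$ indices with $Y_i^1\le\epsilon_N$, and for each $i\in I$ a box $U_i$ that isolates $i$. There is a tree scheme with budget $k_N$ and admissible leaves, satisfying conditions 1--3, such that almost surely, for all large $N$,
\[
\|\hat f_{\pi_N}-f\|\ge\sum_{i\in I}\PX(U_i)-\epsilon_N,
\qquad
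\|\bar f_{\pi_N}-f\|\ge\frac12\PX\Big(\bigcup_{i\in I}U_i\Big)-\epsilon_N.
\]
\end{lemma}

\begin{proof}
Split the root at $y^1=\epsilon_N$, and grow the base tree on the upper part using all $N$ covariates. In the lower part $H=\{y^1\le\epsilon_N\}$, put the selected observations in separate slabs by splitting midway between consecutive values $Y_i^1$, $i\in I$.

In the slab of $i$, cut out $U_i$ with at most $2d$ covariate splits. Skip any split for which the side not containing $X_i$ would have $n_X=0$. Skipping does not change which sample covariates remain. Hence all leaves are admissible, and the leaf containing observation $i$ has $n_{XY}=n_X=1$ and a projection containing $U_i$.

The number of splits is at most $k_N$ and is $o(N)$, so conditions 1 and 2 hold. Condition 3 holds because $\PXY(H)=\epsilon_N\to0$.

Fix $x$. The mass that $\hat f_{\pi_N}(x,\cdot)$ gives to $\{y^1\le\epsilon_N\}$ is at least the number of boxes $U_i$ containing $x$. The mass it gives to $\{y^1>\epsilon_N\}$ is at most one, because the leaves there that lie above $x$ share a projection. Thus $\bar f_{\pi_N}(x,\cdot)$ gives mass at least $1/2$ to $\{y^1\le\epsilon_N\}$ whenever $x\in\bigcup U_i$. Integrate over $x$ and compare with $\int_Hf\,d\nu=\epsilon_N$.
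\end{proof}

The next lemma finds isolating boxes with a large union.

\begin{lemma}\label{lem:select}
Let $1\le r\le N$ and $0<\theta\le1/(2r)$. Let $(R_j)_{j\in J}$ be finitely many boxes of $\PX$-mass $\theta$. Suppose that $\PX$-almost every $x$ lies in exactly $T$ of them, that $T\ge e^{2N\theta}$, and that for $\PX$-almost every $x$,
\begin{equation}\label{eq:pairs}
\sum_{j\ne l:\ x\in R_j\cap R_l}e^{4N\PX(R_j\cap R_l)}\le3T^2.
\end{equation}
Then one can select from $X_1,\dots,X_N$ a set $I\subseteq\{1,\dots,r\}$ and boxes $U_i$ isolating $i\in I$ such that
\[
\E\,\PX\Big(\bigcup_{i\in I}U_i\Big)\ge\frac{r\theta}{32}.
\]
\end{lemma}

\begin{proof}
\step{Step 1: Empty boxes}
Put $n=N-r$ and $p=(1-\theta)^n$. Since $\theta\le1/2$, we have $p\ge e^{-2N\theta}\ge1/T$. Retain each $j\in J$ independently with probability $1/(Tp)$. Let $\mathcal F$ be the set of retained $j$ for which $R_j$ contains none of $X_{r+1},\dots,X_N$. Then $\PP(j\in\mathcal F)=1/T$. Since $|J|\theta=T$, we get $\E|\mathcal F|=1/\theta$.

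For $j\ne l$ and $v=\PX(R_j\cap R_l)$, both boxes miss these $n$ points with probability
\[
(1-2\theta+v)^n\le p^2(1+4v)^n\le p^2e^{4Nv}.
\]
Hence $\PP(j,l\in\mathcal F)\le T^{-2}e^{4Nv}$. Let $W(x)$ count the $j\in\mathcal F$ with $x\in R_j$. Then $\E W(x)=1$, and $\E W(x)^2\le4$ by~\eqref{eq:pairs}. Cauchy--Schwarz gives $\PP(W(x)>0)\ge1/4$, and so
\[
\E\,\PX\Big(\bigcup_{j\in\mathcal F}R_j\Big)\ge\frac14.
\]

\step{Step 2: Isolating boxes}
Order $J$, and for $j\in\mathcal F$ let $R_j'$ be $R_j$ minus the earlier boxes of $\mathcal F$. Call $j\in\mathcal F$ \emph{active} if exactly one of $X_1,\dots,X_r$ lies in $R_j$, and that point lies in $R_j'$. The sets $R_j'$ are disjoint, so the active boxes isolate distinct indices. We select these boxes.

Given $\mathcal F$, the index $j$ is active with probability $r\PX(R_j')(1-\theta)^{r-1}\ge r\PX(R_j')/2$. By Cauchy--Schwarz, the expected mass of the union of the active boxes is at least
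\[
\frac r2\,\E\sum_{j\in\mathcal F}\PX(R_j')^2
\ge\frac r2\cdot\frac{\big(\E\sum_{j\in\mathcal F}\PX(R_j')\big)^2}{\E|\mathcal F|}
\ge\frac{r\theta}{32}.
\]
Finally, fix an outcome of the retention step for which the expectation over the sample is at least this large.
\end{proof}

We apply Lemma~\ref{lem:select} after sorting the sample by increasing $Y^1$. The covariates remain i.i.d., because $Y$ is independent of $X$. If $r\le N/\log\log N$, the first $r$ observations satisfy $Y_i^1\le\epsilon_N$ with probability tending to one. When they do not, we select nothing. Lemma~\ref{lem:plant} then gives
\begin{equation}\label{eq:lower}
\E\|\bar f_{\pi_N}-f\|\ge r\theta/64-o(1).
\end{equation}
The error of $\bar f_{\pi_N}$ is at most $2$. It therefore cannot tend to zero in probability if $r\theta$ stays bounded away from zero along a subsequence.

\subsection{Proof of Theorem~\ref{thm:budget}}\label{app:budget}

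For part (a), Lemma~\ref{lem:trees} gives conditions 1 and 2, and $m_X(\A_N)\le k_N+1$. Apply Theorem~\ref{thm:main}, using case (ii) for the entries $N$, case (v) for the entries $N/\log\log N$, and case (i) for the entries $N/\log N$.

For part (b), there are $c_1>0$ and an infinite set $\mathbb S$ of large integers on which $k_N\ge c_1k_N^*$. Put $c=\min\{1,c_1/(4d+4)\}$, and let $r=r_N=\lfloor ck_N^*\rfloor$ for $N\in\mathbb S$. Then $(2d+2)r\le k_N/2$. For $N\notin\mathbb S$, take $r=0$ and select no observations. All limits below are along $\mathbb S$. Four constructions cover the table.

\step{Budget $N$: both estimators, $d\le1$}
Let the continuous covariate, if there is one, be uniform. Grow the base tree from the root. For each $i\le r$, use at most two splits at $Y_i^1\pm N^{-2}/2$ to place observation $i$ in a leaf whose $y^1$-range lies between these values. The leaves remain admissible and condition 3 holds. The projections form the partition $\mathcal P_N$, so $\hat f_{\pi_N}=\bar f_{\pi_N}$.

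Let $H$ be the set where $|y^1-Y_i^1|\le N^{-2}/2$ for some $i\le r$, so that $\PXY(H)\le1/N$. Let $r_U$ count the $i\le r$ with $X_i\in U$. Since $r_U\le N\hPX(U)$, \eqref{eq:base} gives
\[
\int_H\hat f_{\pi_N}\,d\nu\ge\sum_{U\in\mathcal P_N}\frac{r_U\,\PX(U)}{N\hPX(U)}
\ge\frac rN-\sum_{U\in\mathcal P_N}|\hPX(U)-\PX(U)|\to c.
\]
The error is therefore at least $c-o(1)$ almost surely.

\step{Budget $N/\log N$: unnormalized estimator, $d\ge2$}
We smooth the familiar pair of staircases that has quadratically many maximal empty rectangles (see~\cite{aes2010}). Take three independent variables: a fair sign $\sigma$, a uniform $S\in(0,1)$, and $W\in(0,1)$ with distribution function $F(w)=(1+\log(1/w))^{-1/2}$. Note that $F(w)\ge w$. Set
\[
(X^1,X^2)=\sigma\,(S,\ 1-S+W).
\]
This vector has a density.

Put $\theta=\log N/(4N)$, and define $u$ by $\E(u-W)_+=2\theta$. Since $\E(u-W)_+=\int_0^uF\ge u^2/2$, we have $u\le2\sqrt\theta$. For $a=0,u,\dots,(\lfloor1/u\rfloor-1)u$, let
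\[
Q_a=(0,a+u]\times(0,1-a].
\]
The event $X\in Q_a$ means that $\sigma=1$ and $a+W\le S\le a+u$. These events are disjoint, and each has probability $\theta$. The number of boxes $Q_a$ without a sample covariate has mean
\[
\lfloor1/u\rfloor(1-\theta)^N\ge N^{1/4-o(1)}.
\]
Its variance is at most its mean, because $(1-2\theta)^N\le(1-\theta)^{2N}$. Thus the first of the following events has probability tending to one:
\begin{enumerate}
\item Some $Q_a$ contains no sample covariate.
\item All the $S_i$ are at distance at least $2N^{-3}$ from each other.
\item At least $r$ indices satisfy $\sigma_i=-1$, $W_i\le N^{-3}$ and $Y_i^1\le\epsilon_N$.
\end{enumerate}
The second fails with probability at most $2/N$. The count in the third is binomial with mean $N\epsilon_N/(2\sqrt{1+3\log N})$, which is of larger order than $r$. So all three hold with probability tending to one. If one of them fails, select nothing.

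Otherwise, fix an empty $Q_a$. For $r$ of the indices in the third event, select
\[
U_i=(X_i^1-N^{-3},\,a+u]\times(X_i^2-N^{-3},\,1-a].
\]
This box contains $X_i$ and $Q_a$. A point $X_j\in U_i$ with $\sigma_j=1$ would lie in $Q_a$. A point $X_j\in U_i$ with $\sigma_j=-1$ satisfies $S_j<S_i+N^{-3}$ and $S_j-W_j>S_i-W_i-N^{-3}$. Then $|S_j-S_i|<2N^{-3}$, so $j=i$. Hence $U_i$ isolates $i$. By Lemma~\ref{lem:plant}, with probability tending to one,
\[
\|\hat f_{\pi_N}-f\|\ge r\theta-\epsilon_N\to c/4.
\]

\step{Budget $N/\log\log N$: normalized estimator, $d\ge2$}
Let the continuous covariates be uniform on $(0,1]^d$. The scale used here is that of the planar lower bound for $\varepsilon$-nets in~\cite{pach2013}. Choose $\theta=2^{-L}$ with
\[
\tfrac1{16}\log\log N<N\theta\le\tfrac18\log\log N,
\]
and take all dyadic rectangles of area $\theta$ in the first two coordinates. Every point lies in $T=L+1$ of them, one of each width $2^{-j}$, $0\le j\le L$. For large $N$, we have $e^{4N\theta}\le\sqrt{\log N}\le T$.

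Two such rectangles through the same point, of widths $2^{-j}$ and $2^{-l}$, intersect in area $\theta2^{-|j-l|}$. By convexity, $e^{st}\le1+te^s$ for $t\in[0,1]$. Hence
\[
\sum_{j\ne l}e^{4N\theta2^{-|j-l|}}\le T^2+e^{4N\theta}\sum_{j\ne l}2^{-|j-l|}\le3T^2.
\]
Also $c/16-o(1)\le r\theta\le c/8$. Lemma~\ref{lem:select} applies, and~\eqref{eq:lower} proves the claim.

\step{Budget $N/\log N$: normalized estimator, $d\ge4$}
Following~\cite{pach2013}, we represent dyadic rectangles of the plane as points of $\R^4$. We nest infinitely many such configurations to obtain a single distribution.

Let $\mathcal S_L$ be the set of dyadic rectangles $(a,b]\times(a',b']\subseteq(0,2^L]^2$ with integer corners and area $2^L$. There are $2^L$ of each width $2^i$, $0\le i\le L$, so $|\mathcal S_L|=(L+1)2^L$. Identify a rectangle with the vector $(a,b,a',b')\in\{0,\dots,2^L\}^4$. It contains an integer point $(\alpha,\beta)\in\{1,\dots,2^L\}^2$ exactly when
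\begin{equation}\label{eq:lift}
a\le\alpha-1,\qquad b\ge\alpha,\qquad a'\le\beta-1,\qquad b'\ge\beta.
\end{equation}

Define $N_j$ and $L_j$ recursively. Put $M_j=\prod_{l<j}|\mathcal S_{L_l}|$, and choose $N_j\in\mathbb S$ with $N_j>N_{j-1}$ and $N_j\ge M_j^2$. Let $L_j$ be the least $L$ with $16N_j\le M_j|\mathcal S_L|$. Then $L_j\ge1$. With $\xi_j$ independent and uniform on $\mathcal S_{L_j}$, set
\[
(X^1,\dots,X^4)=\sum_{j\ge1}\xi_j\prod_{l\le j}(2^{L_l}+2)^{-1}.
\]
This is a mixed-radix expansion that never uses the largest digit, so $X$ determines every $\xi_j$. A coordinate of $\xi_j$ takes any given value with probability at most $2/(L_j+1)$, and $L_j\to\infty$ by the bound below. Hence the coordinates of $X$ have no atoms.

Fix a large $j$ and drop it from $N_j$, $L_j$ and $M_j$. Each value of $(\xi_1,\dots,\xi_j)$ has probability $w=1/(M|\mathcal S_L|)$. Since $|\mathcal S_L|\le4|\mathcal S_{L-1}|$, minimality of $L$ gives
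\[
\tfrac1{64}<Nw\le\tfrac1{16}.
\]
Moreover, $4^L\ge|\mathcal S_L|\ge\sqrt N$ and $2^L\le64N$. Thus $\frac13\log N\le L+1\le2\log N$.

For each value of $(\xi_1,\dots,\xi_{j-1})$ and each $(\alpha,\beta)$, consider the event that this prefix occurs and that $\xi_j$ contains $(\alpha,\beta)$. By~\eqref{eq:lift}, it is the event that $X$ lies in a box, up to a null set. These boxes have mass $\theta=(L+1)w$, and so
\[
\tfrac1{192}\log N\le N\theta\le\tfrac18\log N.
\]
Almost every $x$ lies in $T=2^L$ of them, one for each integer point of its rectangle $\xi_j$. Also $e^{2N\theta}\le e^{(L+1)/8}\le T$.

It remains to check~\eqref{eq:pairs}. Let the rectangle of $x$ have width $2^i$, and choose two of its integer points $(\alpha,\beta)$ and $(\alpha',\beta')$ independently and uniformly. The corresponding boxes intersect in mass $w(1+G+G')$. Here $G$ and $G'$ count the narrower and the wider members of $\mathcal S_L$ that contain both points.

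For $i'<i$, a member of width $2^{i'}$ contains both points exactly when $\alpha$ and $\alpha'$ lie in the same dyadic interval of length $2^{i'}$. Hence $G$ depends only on $\alpha,\alpha'$, and $\PP(G\ge g)\le2^{-g}$. Likewise, $G'$ depends only on $\beta,\beta'$ and obeys the same bound. The two counts are therefore independent, and the left side of~\eqref{eq:pairs} is at most
\[
T^2\,\E\,e^{(1+G+G')/4}\le T^2\,\frac{e^{1/4}}{(2-e^{1/4})^2}<3T^2.
\]
Finally, $c/192-o(1)\le r\theta\le c/8$. Apply Lemma~\ref{lem:select} at the sample sizes $N_j$, and select nothing at the others. Then~\eqref{eq:lower} shows that the error does not tend to zero in probability.\qed

\end{document}
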